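# The worst-case cost of memory in a subspace limited memory BFGS algorithm for bound constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subspace limited memory BFGS algorithm of Xiao and Wei scales the free part of the gradient by a principal submatrix of the inverse L-BFGS matrix. We determine how its worst-case complexity depends on the number $m$ of stored full correction pairs. Let the objective be strongly convex with condition number $\kappa$, and fix the algorithmic parameters and the upper Hessian bound $M$. Then $O((m+1)^2\kappa^{m+1})$ iterations halve the error. Conversely, for $m\ge2$, large $M$ and $\kappa$, and a parameter range containing the values used by Xiao and Wei, some $C^\infty$ problems need $(\kappa/C)^{m+1}$ iterations, with $C$ independent of $m$ and $\kappa$. The dimension of these problems grows with the iteration count. Under the same conditions, the sharp exponent for the projected gradient stopping test is $m$.

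*Keywords:* Bound constrained problem; Limited memory method; Active set; Worst-case complexity; Lower bound

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t. } x\in K=\{x\in R^n: l\le x\le u\},\tag{1.1}$$

where $l<u$, $f$ is smooth and $n$ is large.

Projection methods for (1.1) can change many active bounds in one iteration (see [1,6]). To use limited memory curvature information, L-BFGS-B [2] solves a reduced linear system. Ni and Yuan [13] avoid that system by taking a principal submatrix of the *inverse* matrix. Xiao and Wei [16] combine this device with the active set guess of [6]. Their convergence theorem assumes that the eigenvalues of the scaling matrices stay in a fixed positive interval, as do the complexity bounds for two-metric projection in [15].

For strongly convex $f$ such an interval exists [11], but the explicit bounds on it grow exponentially with the memory $m$ (see [8,17]). Those bounds hold for arbitrary correction pairs. They do not show that an algorithm generates bad pairs, or that it is slowed by them. Slow examples are known for nonlinear conjugate gradient methods [4], for full BFGS on convex functions [5], and for exact subspace methods with memory [10]. In none of them does the power of the condition number grow with the memory.

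Xiao and Wei discuss whether to store full pairs or only their free components, and note that the second choice may lose information. We ask what the retained information can cost. Suppose that $\mu I\preceq\nabla^2f\preceq MI$ and $\kappa=M/\mu$. Fix $M$ sufficiently large, let $m\ge2$, and take the parameters as in Theorem 4.1. We prove that, in the worst case over all dimensions,

- halving the initial error takes $\Theta(\kappa^{m+1})$ iterations;
- passing the projected gradient test with tolerance below $1/2$, from an initial error bounded by a suitable constant, takes $\Theta(\kappa^m)$ iterations.

With no memory, the corresponding upper bounds are $O(\kappa)$ and $O(1)$. The values $m=5$, $\theta=1$, $\sigma=\beta=0.1$, $a=10^{-5}$ of [16] are covered, and give $\kappa^6$ for halving the error.

The lower bounds are the main contribution. We know of no earlier lower bound for this method. Prescribing points and gradients before the function is a familiar device in quasi-Newton counterexamples [3]. Using up one coordinate per iteration is familiar from oracle lower bounds [12].

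Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 constructs the slow problems. Section 5 concludes.

**Notation.** We write $g^k=\nabla f(x^k)$, $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$. The optimal value is $f^*$, $[\cdot]^+$ is the projection onto $K$, and $\|\cdot\|$ is the Euclidean norm. Subscripts on vectors denote components.

## 2. Algorithm

Fix $a>0$. The active bounds at $x^k$ are guessed by

$$L^k=\{i:x_i^k\le l_i+ag_i^k\},\qquad U^k=\{i:x_i^k\ge u_i+ag_i^k\}.\tag{2.1}$$

The remaining indices form the free set $F^k$. Let $Z$ have the columns $e_i$, $i\in F^k$. The matrix $H^k$ is obtained from $\theta I$, $\theta>0$, by the updates

$$H\leftarrow \Pi^jH(\Pi^j)^T+\frac{s^j(s^j)^T}{(s^j)^Ty^j},\qquad \Pi^j=I-\frac{s^j(y^j)^T}{(s^j)^Ty^j},\tag{2.2}$$

for $j=\max(0,k-m),\dots,k-1$. With $\overline H^k=Z^TH^kZ$, the search direction is

$$d_i^k=l_i-x_i^k\ \ (i\in L^k),\qquad d_i^k=u_i-x_i^k\ \ (i\in U^k),\qquad d^k_{F^k}=-\overline H^kg^k_{F^k}.\tag{2.3}$$

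**Algorithm 2.1** (PAL-BFGS [16]).

*Step 0.* Choose $x^0\in K$, $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. Set $k=0$.

*Step 1.* Compute $d^k$ from (2.1)–(2.3). Stop if $d^k=0$.

*Step 2.* Let $\alpha_k$ be the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$f([x^k+\alpha d^k]^+)\le f(x^k)+\sigma\alpha(g^k)^Td^k.\tag{2.4}$$

*Step 3.* Set $x^{k+1}=[x^k+\alpha_kd^k]^+$, increase $k$ by one, and return to Step 1.

**Remark.** This is Algorithm 2.2 of [16] in the form analysed there, with constant guessing functions. The experiments in [16] use a variant with reduced pairs and a cap on backtracking, which we do not study. Their stopping test is

$$\|[x^k-g^k]^+-x^k\|\le\epsilon.\tag{2.5}$$

## 3. Convergence analysis

**Assumption 3.1.** $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f\preceq MI$ on $K$ with $\mu>0$.

We first bound the effect of bending the search path. Projected searches with the guess (2.1) were also studied in [7].

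**Lemma 3.1.** *Under Assumption 3.1, for $0\le\alpha\le1$,*

$$f([x^k+\alpha d^k]^+)\le f(x^k)+\alpha(g^k)^Td^k+\frac{\alpha^2}{2}\Big(M+\frac1{2a}\Big)\|d^k\|^2.$$

**Proof.** Drop the index $k$ and put $z=[x+\alpha d]^+-(x+\alpha d)$. Only free components of $z$ can be nonzero. If $g_iz_i>0$, then (2.1) places $x_i$ farther than $a|g_i|$ from the bound that is hit. Hence

$$g_iz_i\le|g_i|(\alpha|d_i|-a|g_i|)\le\alpha^2d_i^2/(4a).$$

The claim follows from $\|\alpha d+z\|\le\alpha\|d\|$ and $\nabla^2f\preceq MI$. □

The next estimate is standard (compare [8,11,17]).

**Lemma 3.2.** *Under Assumption 3.1, the eigenvalues of $H^k$, and hence of $\overline H^k$, lie between*

$$\underline\lambda=(1/\theta+mM)^{-1}\quad\text{and}\quad\overline\lambda=(\theta+m/M)\kappa^m.$$

**Proof.** Every pair satisfies $\|y\|^2\le Ms^Ty$ and $\mu\|s\|^2\le s^Ty$. So an update increases $\|H^{-1}\|$ by at most $M$. Also $\|\Pi^j\|^2\le\kappa$, so an update replaces $\|H\|$ by at most $\kappa\|H\|+1/\mu$. □

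**Theorem 3.1.** *Let Assumption 3.1 hold and let $m\ge0$. There is $C_1$, depending only on $\sigma,\beta,\theta,a,M$, such that*

$$f(x^{k+1})-f^*\le\Big(1-\frac1{C_1(m+1)^2\kappa^{m+1}}\Big)(f(x^k)-f^*).$$

*Moreover, (2.5) fails for at most $C_1(m+1)^2\kappa^m(f(x^0)-f^*)/\epsilon^2$ indices $k$.*

**Proof.** Drop the index $k$ and put $\Theta=-g^Td$. For $i\in L\cup U$ we have $g_id_i\le0$ and $|d_i|\le a|g_i|$. Thus $\|d\|^2\le(\overline\lambda+a)\Theta$. By Lemma 3.1, the test (2.4) holds whenever $\alpha(M+1/a)(\overline\lambda+a)\le1$. Therefore

$$f(x^k)-f(x^{k+1})\ge\frac{\sigma\beta\,\Theta}{(M+1/a)(\overline\lambda+a)}.$$

Minimizing the strong convexity minorant of $f$ over $K$, one coordinate at a time, gives

$$f(x)-f^*\le\frac{\|g_F\|^2}{2\mu}+\sum_{i\in L\cup U}|g_id_i|\le\Big(1+\frac1{2\mu\underline\lambda}\Big)\Theta.$$

Similarly,

$$\|[x-g]^+-x\|^2\le\|g_F\|^2+\sum_{i\in L\cup U}|g_id_i|\le(1+1/\underline\lambda)\Theta.$$

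Both claims now follow from Lemma 3.2. □

## 4. A family of slow problems

The construction uses two vectors $p$ and $q$. After the first step, the free gradient points along $-p$, while the steps zigzag along $q$ and become almost orthogonal to it. Variable $k$ reaches its bound in iteration $k$. It is then frozen, but its gradient component changes once more. This change makes each update lengthen the older stored steps by a factor $A$ of order $\sqrt\kappa$.

Throughout this section,

$$\theta=1,\qquad m\ge2,\qquad 0<\beta\le\tfrac12,\qquad 0<a\le\beta^3/16,\qquad\varepsilon=\beta^2/32.$$

Let $B$ be a sufficiently large constant depending only on $\beta$. Let $A\ge B^3$, and let $N$ be an integer with $A^{2m}\le N\le A^{2m+2}/B$. **The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\beta$**, and not on $A,B,m,N$. The relation $\asymp$ is used only between positive quantities.

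There are *main* variables $x_0,\dots,x_N$, and $N$ *auxiliary* variables with unit vectors $e_0',\dots,e'_{N-1}$. Let $P_k$ be the coordinate projection onto the main variables $k,\dots,N$.

### 4.1. The correction pairs

Put $r=A^{-m}$ and $r_k=\max\{2^{-k}\sqrt{2\varepsilon},r\}$. Let $k_0$ be the first index with $r_k=r$, and let $k_1=k_0+m$, so that $k_1<N$. Call $k$ *forward* if $k\ge k_1$ and $k-k_1$ is even, and *turning* otherwise. Define the following numbers.

| | $\rho_k$ | $\delta_k$ | $\lambda_k$ |
|---|---|---|---|
| turning | $-4\varepsilon$ | $Ar_k$ | $1-2\varepsilon$ |
| forward | $1+\varepsilon/2$ | $\varepsilon Ar$ | $-(1-2\varepsilon)/\varepsilon$ |

Set $\xi_0=1$, $\xi_k=\rho_k\xi_{k-1}$ and $D_k=\delta_k/\xi_k$. Then $|\xi_k|\le1$, $|D_k|\asymp|D_{k-1}|$, and $|D_j|\gtrsim2^{j-k}|D_k|$ for $j\ge k$.

The vectors $p,q$ are supported on the main variables. Take

$$p_0=B^{-2},\qquad p_k=r_k/B\ \ (1\le k<k_1),\qquad p_k=r/A\ \ (k_1\le k<N),$$

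and choose $p_N>0$ so that $\|p\|=1$. Then $E_k:=\|P_kp\|^2=1-O(1/B)$. Put $E_k=E_N$ for $k>N$.

Let $\omega^*=\omega_N=B/A$. The unknowns $\omega_1,\dots,\omega_{N-1}$ range over the box

$$\tfrac12\le\omega_k\le\tfrac32\ \ (k<k_1),\qquad|\omega_k/\omega^*-1|\le\varepsilon/8\ \ (k\ge k_1).\tag{4.1}$$

Define $q$ by

$$p^Tq=0,\qquad p^TP_kq=-E_k\omega_k\xi_{k-1}\quad(1\le k\le N).$$

For $1\le k<N$ this gives

$$p_kq_k/\xi_k=E_{k+1}\omega_{k+1}-E_k\omega_k/\rho_k\asymp\omega_k.$$

For a turning index both terms are positive. For a forward index use $(1+\varepsilon/8)/(1+\varepsilon/2)\le1-\varepsilon/4$. Consequently

$$q_0\asymp B^2,\qquad D_kq_k\asymp AB\ \ (1\le k<N),\qquad\|P_kq\|=O(AB/|D_k|)=O(2^{-k}B)\ \ (k\ge1).\tag{4.2}$$

The step of iteration $k$ will be a positive multiple of

$$\bar s^k=P_k(\delta_kp+D_kq).$$

We have $p^T\bar s^0=\delta_0$ and, for $k\ge1$,

$$p^T\bar s^k=\delta_kE_k(1-\omega_k/\rho_k)\asymp\delta_k,\qquad p^T\bar s^k\le\delta_k/(2\varepsilon).\tag{4.3}$$

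Next we define numbers $c_j,\nu_j$. For $j<k_0$ let $c_j=0$. Let $\nu_0=B^6$, and $\nu_j=B$ for $1\le j<k_0$. For $j=k-m\ge k_0$ put

$$\tau_k=(-A)^{m-1}\delta_{k-1},\qquad c_j=\frac{\lambda_k}{E_k\tau_k},\qquad\nu_j=\frac{v_k}{E_k\tau_k^2},$$

where $v_k$ solves

$$(1-\omega^*)[\lambda_k-(1-\rho_k)v_k]=1-\lambda_k(1-\rho_k).\tag{4.4}$$

Here $|\tau_k|=1$ for forward $k$, and $|\tau_k|=\varepsilon$ for turning $k$. Thus, for $j\ge k_0$, the $c_j$ alternate in sign, $|c_j|=(1-2\varepsilon)/(\varepsilon E_k)$, and $\nu_j=O(1)$. Furthermore,

$$v_k-\lambda_k^2=(1-\lambda_k)\Big(\lambda_k-\frac1{1-\rho_k}\Big)+O(1/B).$$

The product equals $(1-\varepsilon)(1+2\varepsilon)/\varepsilon^2$ for forward $k$, and $4\varepsilon^2(1-4\varepsilon)/(1+4\varepsilon)$ for turning $k$. In both cases it is at least $3\tau_k^2$. Hence $\nu_j-c_j^2\ge2$.

For $1\le k<N$ let

$$\bar y^k=c_kp+z^k+\zeta_ke_k'.$$

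The vector $z^k$ is supported on the main variables $k-1,k$. It and $\zeta_k\ge0$ are determined by

$$(\bar s^k)^T\bar y^k=1,\qquad q^Tz^k=\frac1{D_k}+\frac A{D_{k-1}},\qquad1+\|\bar y^k\|^2=\nu_k.\tag{4.5}$$

Since $m\ge2$, we have $c_kp^T\bar s^k=O(Ar)=O(1/A)$. The first two equations and (4.2) therefore give

$$z_k^k\bar s^k_k=1+O(1/A),\quad z_k^k\asymp\frac1{AB},\quad z_{k-1}^kD_{k-1}q_{k-1}=A+O(1),\quad0<z^k_{k-1}=O(1/B).\tag{4.6}$$

So $\|c_kp+z^k\|^2=c_k^2+O(1/B)$, and the third equation can be solved.

The first pair is special. Let $\alpha_0$ be the power of $\beta$ in $(\beta r_0^2,r_0^2]$, and put $t_0=\alpha_0\|q\|^2\asymp B^4$. Define

$$s^0=\alpha_0(p+q),\qquad\bar y^0=q/\sqrt{t_0}+\zeta_0e_0',\qquad y^0=\sqrt{t_0}\,\bar y^0,$$

with $\zeta_0\ge0$ chosen so that $1+\|\bar y^0\|^2=\nu_0$. Then $(s^0)^Ty^0=t_0$, and $s^0/\sqrt{t_0}=\chi\bar s^0$ with $\chi\asymp1/(AB^2)$.

The update (2.2) is unchanged when a pair is multiplied by a scalar. We may therefore define $H^k$ now, from the pairs $(\chi\bar s^0,\bar y^0),(\bar s^1,\bar y^1),\dots$, and choose the steplengths later. For a given $k\ge1$ write

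$$\hat p=P_kp,\qquad\hat q=P_kq/\xi_{k-1},\qquad\text{so that}\quad\hat p^T\hat q=-E_k\omega_k,\quad\bar s^k=\delta_k(\hat p+\hat q/\rho_k).$$

**Lemma 4.1.** *Let $\max(0,k-m)\le j<k<N$ and $w=\Pi^{k-1}\cdots\Pi^{j+1}\bar s^j$. Then*

$$P_kw=\tau\big[(1+O(1/A))\hat p+\hat q\big],\qquad\tau=(-A)^{k-1-j}\delta_{k-1}(1+O(1/B)).$$

*If $j\ge k_0$, then $O(1/B)$ can be replaced by $O(1/A)$.*

**Proof.** Expand $w=\sum_{i=j}^{k-1}\ell_i\bar s^i$, where $\ell_j=1$, and put

$$\Lambda_k=\sum_i\ell_iD_i/D_{k-1},\qquad S_k=\sum_i|\ell_i|\delta_i.$$

We use induction on $k$, with the hypothesis $S_k\le2|\Lambda_k|\delta_{k-1}$. It holds for $k=j+1$, where $\Lambda_k=1$.

Let $\vartheta_k=|c_k|+\|z^k\|$. For $i<k$, (4.3) gives $(\bar y^k)^T\bar s^i=D_iq^Tz^k+O(\delta_i\vartheta_k)$. Applying $\Pi^k$ adds the term $\ell_k\bar s^k$, where by (4.5)

$$\ell_k=-(\bar y^k)^Tw=-\Lambda_k(A+D_{k-1}/D_k)+O(S_k\vartheta_k).$$

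Since $\delta_{k-1}=O(Ar_k)$, it follows that

$$\Lambda_{k+1}=\Lambda_kD_{k-1}/D_k+\ell_k=-A\Lambda_k(1+O(r_k\vartheta_k)).$$

Hence $\ell_k=\Lambda_{k+1}(1+O(1/A))$ and $S_k=O(|\Lambda_{k+1}|\delta_k/A)$. This restores the hypothesis. It also shows that the new coefficient of $p$ is $\Lambda_{k+1}\delta_k(1+O(1/A))$.

Thus the formula holds with $\tau=\Lambda_k\delta_{k-1}$. The numbers $r_i\vartheta_i$ sum to $O(1/B)$ over $i<k_0$. Over any $m$ later indices they sum to $O(mr)=O(1/A)$. This gives the stated values of $\tau$. □

**Lemma 4.2.** *There is a point of the box (4.1) at which $P_kH^kP_kp$ is a positive multiple of $\bar s^k$ for every $1\le k<N$.*

**Proof.** For each stored index $j$, let $w^j$ be the vector of Lemma 4.1, multiplied by $\chi$ if $j=0$. The product of the stored matrices $\Pi^j$ telescopes, so

$$H^k=\Big(I-\sum_jw^j(\bar y^j)^T\Big)\Big(I-\sum_jw^j(\bar y^j)^T\Big)^T+\sum_jw^j(w^j)^T.\tag{4.7}$$

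Put $\nu_{ij}=(\bar y^i)^T\bar y^j=O(1)$ for $i\ne j$, and $\nu_{jj}=\nu_j$. Then

$$P_kH^k\hat p=\hat p-\sum_j\big[(\hat p^T\bar y^j)P_kw^j+(\hat p^Tw^j)P_k\bar y^j\big]+\sum_{i,j}\nu_{ij}(\hat p^Tw^j)P_kw^i.$$

Here $P_k\bar y^j=c_j\hat p$ for $j\ge1$, and $P_k\bar y^0=\xi_{k-1}\hat q/\sqrt{t_0}$. With Lemma 4.1, the right side becomes $X_k\hat p+Y_k\hat q$, where $X_k,Y_k$ are continuous on (4.1).

We seek a common zero of the functions $G_k=X_k-\rho_kY_k$. Let $j$ be the oldest stored index, and let $\tau$ be the coefficient of $\hat q$ in $P_kw^j$.

*Case $k<k_1$.* If $j\ge1$, then $\nu_j=B$ and $|\tau|\gtrsim1$. All terms other than the one containing $\nu_{jj}$ have coefficients totalling $O(\tau^2)$.

If $j=0$, then $\nu_j=B^6$ and $|\tau|\gtrsim B^{-2}$. The coefficients of the other $P_kw^i$ total $O(B^2|\tau|)$, so the other terms total $O(B^5\tau^2)$.

In both situations,

$$G_k=E_k\nu_j\tau^2\big[(1-\rho_k)(1-\omega_k)+O(1/B)\big].$$

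*Case $k\ge k_1$.* Now $j=k-m\ge k_0$ and $\tau=\tau_k(1+O(1/A))$. The coefficients of the other $P_kw^i$ total $O(1/A)$. Up to errors $O(1/A)$,

$$X_k=1-\lambda_k+(1-\omega_k)(v_k-\lambda_k),\qquad Y_k=-\lambda_k+(1-\omega_k)v_k.$$

By (4.4),

$$G_k=[1-\lambda_k(1-\rho_k)]\,\frac{\omega_k-\omega^*}{1-\omega^*}+O(1/A).$$

The bracket equals $\frac12+\varepsilon$ or $-2\varepsilon+8\varepsilon^2$, and is nonzero.

For large $B$, each $G_k$ thus has opposite signs on the two faces of (4.1) belonging to $\omega_k$. The Poincaré–Miranda theorem [9] says that continuous functions with this property have a common zero. There $P_kH^k\hat p=(X_k/\delta_k)\bar s^k$. Finally, $X_k>0$ by (4.3) and $\hat p^TH^k\hat p>0$. □

We fix such a point from now on.

### 4.2. The iterates

Let $x^0=0$ and $g^0=-p-q-R\sum_je_j'$. The number $R$ is taken so large that all auxiliary gradient components below stay negative. Put $h_0=\alpha_0/\delta_0$, so that $s^0=h_0\bar s^0$. For $1\le k<N$ we shall choose $h_k>0$ and set

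$$s^k=h_k\bar s^k,\qquad y^k=h_k\bar y^k,\qquad t_k=(s^k)^Ty^k=h_k^2.$$

Define $x^{k+1}=x^k+s^k$ and $g^{k+1}=g^k+y^k$. For $k\ge1$, the main part of $g^k$ is

$$-\gamma_kp+\sum_{1\le i<k}h_iz^i,\qquad\gamma_k=1-\sum_{i<k}c_ih_i.\tag{4.8}$$

In particular $P_kg^k=-\gamma_k\hat p$. We steer $\gamma_k$ towards

$$\Gamma_k=1-A^{-2}\sum_{k_0\le i<k}p^Ts^i,$$

and write $\psi_k=\gamma_k-\Gamma_k$. Let $\hat h_k=\beta r/(2A)$ if $c_k\psi_k<0$, and $\hat h_k=r_k/A$ otherwise. As long as $\gamma_k>0$, Lemma 4.2 gives a unique integer power $\alpha_k$ of $\beta$ such that

$$-\alpha_kP_kH^kP_kg^k=h_k\bar s^k\quad\text{with}\quad\beta\hat h_k<h_k\le\hat h_k.\tag{4.9}$$

This defines $h_k$. Note that $h_k\asymp r_k/A$ and $p^Ts^k\asymp r_k^2$.

**Lemma 4.3.** *The construction continues up to $x^N$, with $\psi_k=O(r/A)$, $\gamma_k=1+O(1/B)$ and $\alpha_k\le1$.*

**Proof.** We have $\psi_k=0$ for $k\le k_0$. Afterwards,

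$$\psi_{k+1}-\psi_k=-c_kh_k+O(r^2/A^2)=O(r/A).$$

Suppose $|\psi_k|$ exceeds twice this bound on the increments. Then $\psi$ keeps its sign for two steps. Since the $c_k$ alternate, one of these steps moves $\psi$ towards zero by more than $\beta|c_k|r/A$. The other moves it away by at most half as much. Both statements hold up to relative errors $O(1/B)$, so $|\psi_{k+2}|<|\psi_k|$. Hence $\psi_k=O(r/A)$.

Also $1-\Gamma_k=O(Nr^2/A^2)=O(1/B)$. So $\gamma_k=1+O(1/B)>0$, and the induction continues.

By (4.3) and (4.9),

$$\alpha_k\gamma_k\,\hat p^TH^k\hat p=p^Ts^k\le r_k^2/(2\varepsilon)\le\tfrac14\qquad(k\ge1).$$

Write $E_k=\hat p^T\big(\hat p-\sum_j(\hat p^Tw^j)\bar y^j\big)+\sum_j(\hat p^Tw^j)(\hat p^T\bar y^j)$. The Cauchy–Schwarz inequality and (4.7) give

$$\hat p^TH^k\hat p\ge E_k^2\Big/\Big(E_k+\sum_j(\hat p^T\bar y^j)^2\Big).$$

For $k\le k_0$ the right side is at least $1/2$ and $\gamma_k=1$, so $\alpha_k\le1/2$. For $k>k_0$ we obtain $\alpha_k=O(mr^2)<1$. □

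Write $\Delta_k=h_kD_k$, so that $s^k=P_k(h_k\delta_kp+\Delta_kq)$. By (4.2), $\Delta_kq_k\asymp Br_k$ for $k\ge1$, and $\Delta_0q_0\asymp B^2$.

For $1\le k\le k_0$ we have $h_k\delta_k/(h_{k-1}\delta_{k-1})\ge\beta/4\ge16\varepsilon$. For $i,k\ge k_0$ we have $h_k/h_i\ge\beta^2/2=16\varepsilon$. Therefore, if $k'$ is the turning index preceding a turning index $k$,

$$\Delta_k/\Delta_{k'}\le-3,\qquad\text{while}\qquad0<\Delta_k/\Delta_{k-1}\le\tfrac1{16}\ \text{ for forward }k.\tag{4.10}$$

For turning $k$ this implies $\sum_{i<k}|\Delta_i|\le\frac{17}{32}|\Delta_k|$. A forward $\Delta_k$ has the sign of $\Delta_{k-1}$ and is comparable to it. Hence, for all $i\le k$,

$$\tfrac13\le(\Delta_i+\dots+\Delta_k)/\Delta_k=O(1).\tag{4.11}$$

We now define the box. Let $u_j=x_j^{j+1}$ for $j<N$, and $u_N=x_N^N+1$. The auxiliary variables range over $[-1,0]$. Choose the main lower bounds so low that (2.1) never selects them and no trial point reaches them.

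**Lemma 4.4.** *The points $x^0,\dots,x^N$ are feasible. At $x^k$, the rule (2.1) gives $F^k=\{k,\dots,N\}$. All other variables are at their upper bounds and have negative gradient components.*

**Proof.** For $i\le j<N$, (4.11) gives

$$u_j-x_j^i\ge\tfrac13\Delta_jq_j\gtrsim Br_j.\tag{4.12}$$

After iteration $j$, variable $j$ stays at $u_j$. Also $s_N^k=h_k\delta_kp_N(1-\omega^*\xi_{N-1}/\xi_k)>0$, so $u_N-x_N^k\ge1$. This proves feasibility.

If $j<k$, then (4.6) and (4.8) give $g_j^k=-\gamma_kp_j+O(r_j/(AB))$. This is negative because $p_j\gtrsim r_j/A$.

If $1\le k\le j<N$, then $|g_j^k|=O(r_j/B)$, so variable $j$ is free by (4.12). Variable $N$ is free since $a|g_N^k|<1$.

At $k=0$, the positive number $u_j-x_j^0$ is at least $s_j^0=-\alpha_0g_j^0$. Since $\alpha_0>\beta^3/16\ge a$, every main variable is free. □

Thus (2.3) and (4.9) give $s^k=\alpha_kd^k$. This also holds for $k=0$, where $H^0=I$.

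### 4.3. The objective function

Set $f_0=0$ and $f_{k+1}=f_k+(g^k)^Ts^k+t_k/2$. For $k\ge1$ we have $-(g^k)^Ts^k\asymp r_k^2$ and $t_k\le r_k^2/A^2$. Also $-(g^0)^Ts^0=t_0+\alpha_0$. Hence

$$f_{k+1}-f_k\le\tfrac12(g^k)^Ts^k,\qquad f_0-f_1\asymp B^4,\qquad f_k-f_{k+1}\asymp r_k^2\quad(k\ge1).\tag{4.13}$$

We use the following consequence of the interpolation theorem of Taylor, Hendrickx and Glineur [14, Theorem 4]. Let $0<\mu_1\le M_1/2$, and suppose that for all $i,j$,

$$\mathcal D_{ij}:=f_i-f_j-(g^j)^T(x^i-x^j)\ge\|g^i-g^j\|^2/M_1+\mu_1\|x^i-x^j\|^2.\tag{4.14}$$

Then some $\mu_1$-strongly convex function on $R^n$ with $M_1$-Lipschitz gradient has value $f_k$ and gradient $g^k$ at each $x^k$.

**Lemma 4.5.** *Condition (4.14) holds with $\mu_1=A^{-2}B^{-3}$ and $M_1=B^7$.*

**Proof.** Fix $i<j$, and let sums over $k$ run from $i$ to $j-1$. Put $T=\sum t_k$ and $Q=A^2(\Gamma_i-\Gamma_j)\ge0$. The definition of $f_k$ gives

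$$\mathcal D_{ji}=T/2+\sum(g^k-g^i)^Ts^k,\qquad\mathcal D_{ij}=T/2+\sum(x^k-x^i)^Ty^k.$$

The components of the gradient differences along $p$ contribute, respectively,

$$\sum(\gamma_i-\gamma_k)p^Ts^k\qquad\text{and}\qquad\sum(\gamma_{k+1}-\gamma_j)p^Ts^k.$$

The second expression comes from summation by parts. Since $p^Ts^k=O(A^2t_k)$, replacing $\gamma$ by $\Gamma$ changes either sum by $O(ArT)=O(T/A)$. After this replacement, each sum is at least

$$\frac1{2A^2}\Big(Q^2-\sum_{k\ge k_0}(p^Ts^k)^2\Big)=\frac{Q^2}{2A^2}-O(r^2T).$$

The vectors $z^l$ with $l<k$ are orthogonal to $s^k$. So $\mathcal D_{ji}$ has just one further contribution, present only when $i=0$. It is $\sum_{k\ge1}q^Ts^k$, which by (4.2) is $O(B^2)=O(t_0/B^2)$.

The further contributions to $\mathcal D_{ij}$ are $h_k(z^k)^T(x^k-x^i)$ for $k>i$. By (4.6) and (4.12),

$$(z^k)^T(x^k-x^i)\ge\tfrac13z^k_{k-1}\Delta_{k-1}q_{k-1}-z_k^ks_k^k=\tfrac13Ah_{k-1}-O(h_k)>0.$$

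We conclude that

$$\min(\mathcal D_{ij},\mathcal D_{ji})\ge T/4+Q^2/(2A^2).\tag{4.15}$$

It remains to bound the right side of (4.14). Each coordinate occurs in at most two of the $z^k$. Moreover $\zeta_k^2\le B^6$, $\|q\|^2=O(t_0)$, and $|\gamma_i-\gamma_j|\le Q/A^2+O(\sqrt T)$. Hence

$$\|g^j-g^i\|^2=O(B^6T+Q^2/A^4).$$

Split $x^j-x^i$ into $\sum h_k\delta_kP_kp$ and $\sum\Delta_kP_kq$. The first part has norm $O(r_i+Q)$, and $r_i^2=O(A^2t_i)$. By (4.11) and (4.2), the second part has squared norm

$$O\Big(\sum(\Delta_kq_k)^2+\Delta_{j-1}^2\|P_jq\|^2\Big)=O(A^2B^2T).$$

So the right side of (4.14) is $O\big((T+Q^2/A^2)/B\big)$. For large $B$, (4.15) finishes the proof. □

We must still ensure that backtracking rejects every steplength larger than $\alpha_k$.

**Lemma 4.6.** *There is $f\in C^\infty(R^n)$, with $\frac12\mu_1I\preceq\nabla^2f\preceq3B^7I$, that interpolates all the data $(x^k,f_k,g^k)$ and on which Algorithm 2.1 generates $x^0,\dots,x^{N-2}$.*

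**Proof.** Let $\tilde f$ be an interpolant given by Lemma 4.5, and let $\mathcal C$ be the convex hull of $x^0,\dots,x^N$. The function

$$\hat f=\tilde f+B^5\operatorname{dist}(\cdot,\mathcal C)^2$$

interpolates the same data. It is $\mu_1$-strongly convex and has a $2B^7$-Lipschitz gradient. By (4.13), $\alpha_k$ passes the test (2.4).

Let $k\le N-3$. An earlier trial point has the form $\hat x=[x^k+ts^k]^+$ with $t\ge2$. Let $j\in\{k+1,k+2\}$ be the next turning index. By (4.10), $b:=-\Delta_kq_j\asymp Br_k$. Consider the linear function

$$\varphi(x)=(p_j/p_k)x_k-x_j.$$

It vanishes on $p$, and its gradient has norm $O(B)$.

For $i\le k$, (4.11) gives

$$\varphi(x^{k+1})-\varphi(x^i)=(\Delta_i+\dots+\Delta_k)(p_jq_k/p_k-q_j)\ge0.$$

After $x^{k+1}$, variable $k$ is fixed. Variable $j$ can decrease only in an intervening forward step, and then by at most $b/16$. Hence $\varphi\le\varphi(x^{k+1})+b/16$ on $\mathcal C$.

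On the other hand, $\hat x_k=x_k^{k+1}$ and $s_j^k=h_k\delta_kp_j-b\le-b/2$. Thus

$$\varphi(\hat x)\ge\varphi(x^{k+1})+(t-1)b/2,$$

and so $\operatorname{dist}(\hat x,\mathcal C)\gtrsim tr_k$.

For $k\ge1$, the free gradient components are negative and $\hat x-x^k\le ts^k$. So $(g^k)^T(\hat x-x^k)\ge t(g^k)^Ts^k=-O(tr_k^2)$. For $k=0$, the Cauchy–Schwarz inequality on the main variables gives the lower bound $-O(tB^4)$. By convexity of $\tilde f$, there is $c=c(\beta)>0$ with

$$\hat f(\hat x)-f_k\ge cB^5t^2r_k^2-O(B^4tr_k^2)>0.$$

Every earlier trial point is therefore rejected.

Finally, mollify $\hat f$. This preserves the curvature bounds, and values and gradients converge locally uniformly as the mollification radius tends to zero. Restore the data at the $x^k$ by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports. These corrections tend to zero in $C^2$. For a small radius, the stated Hessian bounds hold and the finitely many strict rejections persist. □

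**Theorem 4.1.** *Let $\theta=1$, $0<\sigma<\frac12$, $0<\beta\le\frac12$ and $0<a\le\beta^3/16$. There is $C=C(\beta)$ with the following property. For every $m\ge2$ and $0<\mu\le1/C$, each statement below holds for Algorithm 2.1 on some problem (1.1), from some starting point, with finite bounds, $n\le\mu^{-(m+1)}$, $f\in C^\infty(R^n)$ and $\mu I\preceq\nabla^2f\preceq CI$.*

(i) *$f(x^k)-f^*>\frac12(f(x^0)-f^*)$ for all $k\le(C\mu)^{-(m+1)}$.*

(ii) *$f(x^0)-f^*\le C$, and $\|[x^k-g^k]^+-x^k\|\ge\frac12$ for all $k\le(C\mu)^{-m}$.*

*Each of these iterations adds exactly one bound to the active set.*

**Proof.** Take $C=2B^9$ and $A^2=1/(2B^3\mu)$. Then $A\ge B^3$ and $\mu=\mu_1/2$. Use the function of Lemma 4.6, with $n=2N+1$. By (4.13), $f_0-f_k=O(B^4+kr^2)$.

For (i), let $N=\lfloor A^{2m+2}/B\rfloor$. If $k\le N/B$, then

$$f_0-f_k=O(A^2/B^2),\qquad f_k-f^*\ge f_k-f_N\gtrsim A^2/B.$$

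So $f_0-f_k<f_k-f^*$. Since $N/B\ge(C\mu)^{-(m+1)}$, this proves (i).

For (ii), let $N=\lceil A^{2m}\rceil$. Lemma 4.4 and convexity give $f_N-f^*\le\gamma_Np_N\le2$. Hence $f_0-f^*=O(B^4)\le C$. At every iterate, $-g_N^k\ge\frac12$ and $u_N-x_N^k\ge1$, so the projected gradient has norm at least $\frac12$. Finally, $N-2\ge(C\mu)^{-m}$.

The last assertion follows from Lemma 4.4. □

## 5. Conclusions

Under the parameter conditions of Theorem 4.1, fix $M\ge C$ and let $\kappa\ge CM$. The worst-case number of iterations needed to halve the initial error then lies between

$$\Big(\frac{\kappa}{CM}\Big)^{m+1}\qquad\text{and}\qquad\big\lceil C_1(m+1)^2\kappa^{m+1}\big\rceil .$$

The exponential dependence on $m$ in Lemma 3.2 is thus reflected in the running time of the algorithm, started with an empty memory.

Letting $\mu\to0$ in Theorem 4.1(ii) gives a further consequence. For $m\ge2$, there is no iteration bound for (2.5) on smooth convex problems that depends only on the algorithmic parameters, $M$, $f(x^0)-f^*$ and $\epsilon$. The proof of Theorem 3.1 gives such a bound for $m=0$.

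The examples have large dimension and large constants, so they do not predict typical performance. We have not settled the case $m=1$, the worst case in a fixed dimension, or the effect of rescaling $\theta$ at each iteration. The construction relies on gradient changes in active variables. It therefore says nothing about L-BFGS-B or about variants that store only reduced pairs.
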